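# The sharp polygon inequality for the NP-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NP-divergence between two probability measures is twice the area of their Neyman-Pearson tradeoff region. It is known to violate the triangle inequality. We determine the exact extent of the violation for any number of intermediate measures. Suppose that the $n\ge2$ consecutive pairs in a chain of probability measures have areas at most $s_1,\dots,s_n$, where these numbers are positive and sum to less than 1. We give in closed form the largest possible area for the end pair. It does not depend on the order of the $s_i$, and it is attained on an alphabet of $n+1$ letters. The best constant in the relaxed triangle inequality follows for every $n$: it is $9/8$ for two steps and increases to an explicit limit, approximately $1.1637$. On alphabets with at least three letters, a positive power of the NP-divergence is a metric if and only if its exponent is at most $\log 2/\log(9/4)$.

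**Keywords:** hypothesis testing; NP-divergence; area under the ROC curve; triangle inequality; hybrid argument; total variation distance

**Mathematics Subject Classification:** 62B10, 62B15, 62F03, 94A17

## 1. Introduction

Neyman and Pearson [1] identified the tests that achieve the optimal tradeoff between the two error probabilities in binary hypothesis testing. That tradeoff is often condensed into one number, the area under the optimal receiver operating characteristic (AUC). Reid and Williamson [2] observed that this number is not an $f$-divergence. Chen et al. [3] expressed it through the total variation distance between $P\otimes Q$ and $Q\otimes P$. Verdú [4] studied that distance for arbitrary probability measures under the name *NP-divergence*, $S(P\,\|\,Q)$. He showed that it obeys the data processing inequality and that

$$s(P,Q)=\tfrac12S(P\,\|\,Q)=2\,\mathrm{AUC}-1$$

is the area of the region of achievable error probability pairs.

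Although $s$ is symmetric and vanishes only when $P=Q$, it is not a metric. As noted in [4, Theorem 8-(c)], the probability mass functions

$$P=[\,\tfrac12\ \ \tfrac12\ \ 0\,],\qquad R=[\,\tfrac13\ \ \tfrac13\ \ \tfrac13\,],\qquad Q=[\,0\ \ \tfrac12\ \ \tfrac12\,]\tag{1.1}$$

satisfy $s(P,R)=s(R,Q)=\frac13$ and $s(P,Q)=\frac34$. This failure matters in hybrid arguments, where $P_0$ and $P_n$ are compared through a chain $P_0,P_1,\dots,P_n$ whose consecutive members are hard to distinguish.

Two tools are available for such chains. If the steps have areas summing to $L\le1$, the comparison with total variation distance in [4, (6.5)] gives $s(P_0,P_n)\le 2L-L^2$. The best constant in the relaxed triangle inequality therefore lies between $9/8$ and $2$. Alternatively, Dong, Roth and Su [5] bound the tradeoff curve of the end pair by composing the curves of the steps. Their bound takes entire curves as input rather than areas.

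This paper finds the best possible bound in terms of the areas. Let $n\ge2$, and let $s_1,\dots,s_n>0$ have sum less than 1. There are unique positive numbers $v,v_1,\dots,v_n$ such that

$$\sinh v_i=s_i\sinh v,\qquad v_1+\dots+v_n=v.\tag{1.2}$$

Define

$$\Psi(s_1,\dots,s_n)=2\cosh v\,\prod_{i=1}^n\frac{\cosh\frac{v-v_i}2}{\cosh\frac{v+v_i}2}-1.\tag{1.3}$$

Theorem 1 shows that the conditions $s(P_{i-1},P_i)\le s_i$ imply $s(P_0,P_n)\le\Psi(s_1,\dots,s_n)$ on every measurable space. It also constructs a chain on $n+1$ letters that attains equality. For $n=2$ and $n=3$, the bound reads

$$1-s(P_0,P_n)\ge\frac{(1-\sum_is_i)^2}{\prod_i(1-s_i)}.$$

The material is arranged in fifteen numbered items.

Section 2 sets the notation and gives the basic properties of $\Psi$.

Section 3 shows that a chain on a finite alphabet can be straightened without moving its ends or lengthening any of its steps.

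Section 4 bounds straightened chains by a problem about $n$ intervals that slide inside $[0,1]$, and solves that problem.

Section 5 proves the polygon inequality and constructs the extremal chains.

Section 6 derives the best relaxed triangle constants and finds which powers of the NP-divergence are metrics. Section 7 summarizes the results.

## 2. Preliminaries

**1.** We write $\bar t=1-t$. As in [4], $|P-Q|\in[0,2]$ is the $L^1$ distance, and $S(P\,\|\,Q)=|P\otimes Q-Q\otimes P|$. Lowercase letters denote densities with respect to a dominating measure $\mu$. With $s=\frac12S$,

$$1+s(P,Q)=\iint\max\{p(x)q(y),\,p(y)q(x)\}\,\mathrm d\mu(x)\,\mathrm d\mu(y),\tag{2.1}$$

$$1-s(P,Q)=\iint\min\{p(x)q(y),\,p(y)q(x)\}\,\mathrm d\mu(x)\,\mathrm d\mu(y).\tag{2.2}$$

**2.** The bilinearity and antisymmetry of $P\otimes Q-Q\otimes P$ give

$$|s(P,Q)-s(P',Q')|\le|P-P'|+|Q-Q'|,\tag{2.3}$$

$$s\big(a\Pi+\bar a\Pi',\ b\Pi+\bar b\Pi'\big)=|b-a|\,s(\Pi,\Pi'),\qquad a,b\in[0,1],\tag{2.4}$$

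for any probability measures $\Pi,\Pi'$. If $p$ and $q$ are constant on the cells of a finite partition, then $s(P,Q)$ is unchanged when $P$ and $Q$ are replaced by their mass functions on the cells.

**3.** Let $\mathcal D_n$ be the set of $\mathbf s\in[0,1)^n$ with sum less than 1 and at least two positive coordinates.

**Lemma 1.** *For $\mathbf s\in\mathcal D_n$, (1.2) has a unique solution with $v>0$. The function $\Psi$ is smooth and symmetric on $\mathcal D_n$, and it is unaffected by deleting zero coordinates. Moreover:*

*(a) $\Psi$ is increasing in each coordinate.*

*(b) If $L=\sum_is_i$, then $\Psi(\mathbf s)\le\Psi(L/n,\dots,L/n)$.*

*Proof.* For $0<t<1$, the derivative of $v\mapsto\operatorname{arsinh}(t\sinh v)$ increases strictly from $t$ to 1 on $[0,\infty)$. Hence $\sum_i\operatorname{arsinh}(s_i\sinh v)-v$ is strictly convex, vanishes at 0 with negative slope, and tends to infinity. It has a unique positive root, at which its slope is positive. Smoothness follows from the implicit function theorem. Symmetry and the statement about zero coordinates are evident from (1.2)–(1.3).

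Denote the $i$th factor in (1.3) by

$$\rho_i=\frac{\cosh\frac{v-v_i}2}{\cosh\frac{v+v_i}2}.\tag{2.5}$$

Then

$$\mathrm d\log\rho_i=-\frac{\sinh v_i\,\mathrm dv+\sinh v\,\mathrm dv_i}{\cosh v+\cosh v_i},\qquad \mathrm d\log\cosh v=\tanh v\sum_i\mathrm dv_i.$$

Since $\sinh v\,\mathrm ds_i=\cosh v_i\,\mathrm dv_i-s_i\cosh v\,\mathrm dv$, adding these differentials gives

$$\frac{\partial\log(1+\Psi)}{\partial s_i}=\frac{\sinh v\,\tanh v}{\cosh v+\cosh v_i}>0.\tag{2.6}$$

This proves (a). The derivatives in (2.6) are ordered oppositely to the $s_i$. By Chebyshev's sum inequality, $\Psi$ is therefore nondecreasing along the segment from $\mathbf s$ to $(L/n,\dots,L/n)$, which proves (b). □

Equations (1.2) also describe a polygon with sides $s_1,\dots,s_n,1$ inscribed in a hyperbola of the Minkowski plane (see [6]). We do not use this interpretation.

## 3. Max-mixtures

Throughout this section the alphabet is finite and all probability mass functions are strictly positive.

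**4.** Let $[P,Q]$ denote the set of probability mass functions of the form

$$r=\max\{\gamma p,\delta q\},\qquad\gamma,\delta\ge0.$$

We call them *max-mixtures* of $P$ and $Q$. They form a continuous curve from $P$ to $Q$. In logarithmic coordinates, this curve is a tropical line segment [7]. Its breakpoints were used by Moulton and Jiang [8] to prove an optimality property of a sampling scheme. We also write

$$M(P,Q)=\max_x\frac{p(x)}{q(x)}.$$

**5.** Along max-mixtures, areas combine by an exact rule.

**Lemma 2.** *Let $R\in[P,Q]$, $X=M(P,R)$ and $Y=M(Q,R)$. Then*

$$M(P,Q)=X\,M(R,Q),\tag{3.1}$$

$$1+s(P,Q)=Y\big(1+s(P,R)\big)+X\big(1+s(R,Q)\big)-XY.\tag{3.2}$$

*Proof.* If $r=\max\{\gamma p,\delta q\}$, then $\gamma\le1/X$ and $\delta\le1/Y$. Since $p/X\le r$ and $q/Y\le r$, it follows that $r=\max\{p/X,q/Y\}$.

Thus $M(R,Q)=\max\{M(P,Q)/X,\,1/Y\}$. The first term achieves the maximum, because $p/X=r\ge q/Y$ at some letter. This is (3.1).

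The functions $f=p/(Xr)$ and $g=q/(Yr)$ satisfy $\max\{f,g\}=1$. Consequently,

$$\max\{f(x)g(y),f(y)g(x)\}=\max\{f(x),f(y)\}+\max\{g(x),g(y)\}-1.$$

Indeed, if the same function equals 1 at both letters, both sides equal the maximum of the other function. Otherwise both sides equal 1. Multiply by $XY\,r(x)r(y)$, sum over $x,y$, and use (2.1) to obtain (3.2). □

**6.** The next result shows that a max-mixture can improve both steps of a two-step chain at once.

**Lemma 3.** *If $R\notin[P,Q]$, there is $R_*\in[P,Q]$ such that*

$$s(P,R_*)\le s(P,R),\qquad s(R_*,Q)\le s(R,Q),$$

*and at least one of these inequalities is strict.*

*Proof.* If $s(P,R)\ge s(P,Q)$, take $R_*=Q$. Otherwise $0<s(P,R)<s(P,Q)$. By continuity, there is $R_*\in[P,Q]\setminus\{P,Q\}$ with $s(P,R_*)=s(P,R)$. It suffices to find $\omega>0$ such that

$$s(P,R)+\omega\,s(R,Q)>s(P,R_*)+\omega\,s(R_*,Q).\tag{3.3}$$

*(i) Choice of $\omega$.* Represent the letters by consecutive subintervals of $[0,1]$, in increasing order of $q/p$. The mass functions become positive step densities, and $s$ is unchanged by Item 2. Let $F_P$ and $F_Q$ be the cumulative distribution functions of $P$ and $Q$. There is $c\in(0,1)$ such that $r_*$ is proportional to $p$ on $I=[0,c]$ and to $q$ on $J=(c,1]$. Put

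$$\omega=\frac{\mathbb E_Q[F_P\mid J]-\mathbb E_P[F_P\mid I]}{\mathbb E_Q[F_Q\mid J]-\mathbb E_P[F_Q\mid I]}>0,\qquad\Delta=F_P-\omega F_Q.$$

By construction, $\mathbb E_P[\Delta\mid I]=\mathbb E_Q[\Delta\mid J]$. Call the common value $\ell$.

Since $q/p$ is nondecreasing, $\Delta$ first increases, then is constant, and then decreases. Any of these stages may be absent. In particular, $\Delta$ is nondecreasing on $I$ or nonincreasing on $J$. In either case $\Delta(c)\ge\ell$.

Equality would make $\Delta$ constant on that side of $c$. It would then be monotone on the other side, with maximum and mean both equal to $\ell$, and hence constant everywhere. This would force $P=Q$. Therefore $\Delta(c)>\ell$.

It follows that $\{\Delta\ge\ell\}$ is an interval containing a neighborhood of $c$. Since $\Delta-\ell$ has zero $P$-integral on $I$ and zero $Q$-integral on $J$,

$$\int_t^c(\Delta-\ell)\,\mathrm dP>0\quad(0<t<c),\qquad\int_c^t(\Delta-\ell)\,\mathrm dQ>0\quad(c<t<1).\tag{3.4}$$

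*(ii) Two test functions.* Define

$$\varphi=1-F_P+(\Delta-\ell)1_I,\qquad\psi=F_Q+\omega^{-1}(\Delta-\ell)1_J,$$

so that

$$\varphi+\omega\psi=1-\ell.\tag{3.5}$$

The function $\varphi$ equals $1-\ell-\omega F_Q$ on $I$ and $1-F_P$ on $J$, and it jumps down at $c$. Thus it is strictly decreasing. Given a Borel set $E$, choose $t$ with $P([t,1])=P(E)$. Then

$$\int_E\varphi\,\mathrm dP\ge\int_t^1\varphi\,\mathrm dP=\tfrac12P(E)^2+\int_{[t,1]\cap I}(\Delta-\ell)\,\mathrm dP\ge\tfrac12P(E)^2.\tag{3.6}$$

By (3.4), equality holds throughout if and only if $E=[t,1]$ up to a null set, with $t=0$ or $t\ge c$.

For any positive step density $r'$, apply (3.6) to the sets $\{r'/p>u\}$ and integrate over $u>0$:

$$2\int\varphi\,\mathrm dR'\ge\int_0^\infty P(r'/p>u)^2\,\mathrm du=1-s(P,R'),\tag{3.7}$$

where the identity follows from (2.2). Equality holds if and only if $r'/p$ is nondecreasing on $[0,1]$ and constant on $I$.

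Likewise, $\psi$ is strictly increasing. The same argument with sets $[0,t]$ gives

$$2\int\psi\,\mathrm dR'\ge1-s(R',Q),\tag{3.8}$$

with equality if and only if $r'/q$ is nonincreasing on $[0,1]$ and constant on $J$.

*(iii) Conclusion.* Combining (3.5), (3.7) and (3.8), we obtain

$$s(P,R')+\omega\,s(R',Q)\ge\omega-1+2\ell.$$

Equality holds for $R'=R_*$. If it held for $R'=R$, then $r/p$ would equal its minimum on $I$, and $r/q$ would equal its minimum on $J$. This would put $R$ in $[P,Q]$. Hence (3.3) holds. □

**7.** We call a chain $Q_0,\dots,Q_k$ *straight* if $Q_{j-1}\ne Q_j$ and $Q_{j-1}\in[Q_0,Q_j]$ for $j=1,\dots,k$.

**Lemma 4.** *For every chain $P_0,\dots,P_n$, there are indices $1\le i_1<\dots<i_k\le n$, with $k\ge0$, and a straight chain $Q_0=P_0,\,Q_1,\dots,Q_k=P_n$ such that*

$$s(Q_{j-1},Q_j)\le s(P_{i_j-1},P_{i_j}),\qquad j=1,\dots,k.$$

*Proof.* Choose $K$ such that every $P_i$ belongs to

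$$\mathcal K=\{P:\ p(x)\le Kp(y)\text{ for all }x,y\}.$$

This set is compact and closed under max-mixtures. Consider the $n$-step chains in $\mathcal K$ from $P_0$ to $P_n$ in which each step has area no larger than the corresponding original step. Take one that minimizes the sum of the areas, and delete consecutive repetitions to obtain $Q_0,\dots,Q_k$.

For $0<j<k$, we must have $Q_j\in[Q_{j-1},Q_{j+1}]$. Otherwise, replacing the run of copies of $Q_j$ by the measure in Lemma 3 would lower the sum while respecting the constraints.

Trivially $Q_0\in[Q_0,Q_1]$. Suppose that $Q_{j-1}\in[Q_0,Q_j]$ for some $1\le j<k$, and write

$$q_{j-1}=\max\{\gamma q_0,\delta q_j\},\qquad q_j=\max\{\gamma'q_{j-1},\delta'q_{j+1}\}.$$

Summing over the letters gives $\gamma',\delta\le1$, and $\delta<1$ because $Q_{j-1}\ne Q_j$. Substitution yields

$$q_j=\max\{\gamma'\gamma q_0,\ \gamma'\delta q_j,\ \delta'q_{j+1}\}.$$

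The middle term never achieves the maximum, so $Q_j\in[Q_0,Q_{j+1}]$. □

## 4. Sliding intervals

**8.** Fix $k\ge2$ and numbers $h_i>0$ and $B_i,C_i\ge1+h_i$, for $i=1,\dots,k$. Define

$$W_i=\prod_{l<i}C_l\prod_{l>i}B_l,\qquad N_j=W_jC_j=W_{j+1}B_{j+1}\quad(1\le j<k),$$

$$T=\sum_{i=1}^k(1+h_i)W_i-\sum_{j=1}^{k-1}N_j.\tag{4.1}$$

Note that $T$ does not involve $B_1$ or $C_k$. In terms of the nonnegative quantities

$$U_j=\sum_{i\le j}(C_i-1-h_i)W_i\quad(0\le j<k),\qquad V_j=\sum_{i>j}(B_i-1-h_i)W_i\quad(1\le j\le k),$$

we have

$$T=(1+h_i)W_i-U_{i-1}-V_i,\qquad i=1,\dots,k.\tag{4.2}$$

None of $W_i$, $U_{i-1}/B_i$ and $V_i/C_i$ depends on $(B_i,C_i)$. Therefore $T$ is nonincreasing in $B_i$ and in $C_i$.

**9.** A *placement* of lengths $h_1,\dots,h_k\in(0,1)$ is a family of intervals $[a_i,b_i]$ with $b_i-a_i=h_i$ such that

$$a_1=0,\qquad b_k=1,\qquad 0<a_i<b_i<1\quad(1<i<k).$$

The intervals may overlap and need not be in order. The *value* of the placement is (4.1) with

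$$B_i=\frac{b_i}{a_i}\quad(i>1),\qquad C_i=\frac{\bar a_i}{\bar b_i}\quad(i<k).\tag{4.3}$$

With this choice,

$$B_i-1-h_i=h_i\frac{\bar a_i}{a_i},\qquad C_i-1-h_i=h_i\frac{b_i}{\bar b_i}.\tag{4.4}$$

Using $1+h_i=b_i+\bar a_i$, the value can also be written as

$$T=b_1W_1+\bar a_kW_k+\sum_{j=1}^{k-1}(a_{j+1}-b_j)N_j.\tag{4.5}$$

**Lemma 5.** *Let $Q_0,\dots,Q_k$, with $k\ge2$, be a straight chain of strictly positive mass functions on a finite alphabet. Put $h_i=s(Q_{i-1},Q_i)$. Some placement of $h_1,\dots,h_k$ has value at least $1+s(Q_0,Q_k)$.*

*Proof.* Take $B_i=M(Q_i,Q_{i-1})$ and $C_i=M(Q_{i-1},Q_i)$, both of which exceed 1. By (3.1), $M(Q_0,Q_j)=\prod_{l\le j}C_l$. Then (3.2) gives

$$1+s(Q_0,Q_j)=B_j\big(1+s(Q_0,Q_{j-1})\big)+(1+h_j-B_j)\prod_{l<j}C_l.$$

By induction, $1+s(Q_0,Q_k)$ equals the expression (4.1).

Next we use the standard domination of a pair with bounded likelihood ratio by a binary pair (cf. [9]). Fix $i$, and let

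$$a=\frac{C_i-1}{B_iC_i-1},\qquad b=B_ia.$$

Then $0<a<b<1$, $b/a=B_i$ and $\bar a/\bar b=C_i$. The measures

$$\Pi=\frac{\bar aQ_i-\bar bQ_{i-1}}{b-a},\qquad\Pi'=\frac{bQ_{i-1}-aQ_i}{b-a}$$

are probability measures, with $Q_{i-1}=a\Pi+\bar a\Pi'$ and $Q_i=b\Pi+\bar b\Pi'$. By (2.4), $h_i\le b-a$. Any subinterval $[a_i,b_i]\subset[a,b]$ of length $h_i$ satisfies

$$1+h_i\le\frac{b_i}{a_i}\le B_i,\qquad 1+h_i\le\frac{\bar a_i}{\bar b_i}\le C_i.$$

By Item 8, replacing each $(B_i,C_i)$ in turn by $(b_i/a_i,\,\bar a_i/\bar b_i)$ does not decrease $T$. Finally, slide the first interval to $[0,h_1]$ and the last to $[1-h_k,1]$. This decreases $C_1$ and $B_k$, so again $T$ does not decrease. □

**10.** The best placement can be found explicitly.

**Lemma 6.** *Let $k\ge2$, and let $h_1,\dots,h_k>0$ have sum less than 1. The maximal value of a placement is $1+\Psi(h_1,\dots,h_k)$. Let $v,v_i$ solve (1.2) with $s_i=h_i$, and put $\sigma_i=v_1+\dots+v_i$, $\sigma_0=0$. The maximum is attained at*

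$$a_i=\frac{\cosh\frac{v+v_i}2\,\sinh\sigma_{i-1}}{\sinh v\,\cosh\big(\sigma_{i-1}-\frac{v-v_i}2\big)},\qquad b_i=\frac{\cosh\frac{v-v_i}2\,\sinh\sigma_i}{\sinh v\,\cosh\big(\sigma_i-\frac{v+v_i}2\big)},\tag{4.6}$$

*and this placement satisfies $b_j<a_{j+1}$ for $1\le j<k$.*

*Proof.*

*(i) A maximizer exists.* By (4.5), a placement of disjoint intervals in increasing order has $T>0$. For $1<i<k$, (4.4) gives

$$U_{i-1}\ge h_{i-1}\frac{b_{i-1}}{\bar b_{i-1}}W_{i-1}=h_{i-1}\frac{b_{i-1}}{\bar a_{i-1}}B_iW_i\ge h_{i-1}^2B_iW_i.$$

Similarly, $V_i\ge h_{i+1}^2C_iW_i$. In view of (4.2), $T\ge0$ implies $B_i\le2/h_{i-1}^2$ and $C_i\le2/h_{i+1}^2$. Thus the placements with $T\ge0$ form a nonempty compact set. Fix a maximizer.

*(ii) A conserved quantity.* When interval $i$ slides, $W_i$ stays fixed, $U_{i-1}$ is proportional to $b_i/a_i$, and $V_i$ is proportional to $\bar a_i/\bar b_i$. Setting the derivative of (4.2) to zero gives

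$$U_{i-1}\,\bar a_i\bar b_i=V_i\,a_ib_i,\qquad1<i<k.$$

Hence, for every $i=1,\dots,k$, there is $\mu_i>0$ with

$$U_{i-1}=\mu_i\frac{a_i}{\bar a_i},\qquad V_i=\mu_i\frac{\bar b_i}{b_i}.\tag{4.7}$$

For $i=1$ and $i=k$, one of these equations reads $0=0$ and the other defines $\mu_i$. Put

$$\nu_i=\mu_i\frac{a_i\bar b_i}{\bar a_ib_i}+h_iW_i.\tag{4.8}$$

By (4.4) and the definitions of $U_i$ and $V_{i-1}$,

$$U_i=\nu_i\frac{b_i}{\bar b_i}\quad(i<k),\qquad V_{i-1}=\nu_i\frac{\bar a_i}{a_i}\quad(i>1).\tag{4.9}$$

Therefore $\mu_j\nu_j=U_jV_j=\mu_{j+1}\nu_{j+1}$ for $1\le j<k$. Denote the common value by $G^2$, with $G>0$, and write

$$\mu_i=G\rho_i,\qquad\nu_i=G/\rho_i.$$

Step (iii) shows that these $\rho_i$ are the numbers in (2.5). With $\xi_j=U_j/G$, equations (4.7) and (4.9) give

$$\frac{b_j}{\bar b_j}=\xi_j\rho_j,\qquad\frac{a_{j+1}}{\bar a_{j+1}}=\frac{\xi_j}{\rho_{j+1}},\qquad1\le j<k.\tag{4.10}$$

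*(iii) Determination of $\rho_i$.* Multiply (4.2) by $h_i$ and substitute (4.7) and (4.8). The identity

$$(1+h_i)a_i\bar b_i+h_i(a_ib_i+\bar a_i\bar b_i)=(1-h_i)\bar a_ib_i$$

yields $h_iT=(1+h_i)\nu_i-(1-h_i)\mu_i$, that is,

$$\frac{1+h_i}{\rho_i}-(1-h_i)\rho_i=\frac TG\,h_i.\tag{4.11}$$

The left side is strictly decreasing in $\rho_i>0$ and equals $2h_i$ at $\rho_i=1$.

If $T\le2G$, then $\rho_i\ge1$ for all $i$. By (4.10), this gives $a_{j+1}\le b_j$ for all $j$, and so $1=b_k\le\sum_ih_i$, a contradiction. Thus $T=2G\cosh v$ for some $v>0$. Moreover, $\rho_i<1$ for all $i$, and (4.10) gives $b_j<a_{j+1}$.

Define $v_i$ by $\sinh v_i=h_i\sinh v$, and put

$$m_i=\frac{v-v_i}2,\qquad m_i'=\frac{v+v_i}2.$$

The number $\rho=\cosh m_i/\cosh m_i'$ satisfies

$$\frac1\rho-\rho=\frac{\sinh v\,\sinh v_i}{\cosh m_i\cosh m_i'},\qquad 2\cosh v-\rho-\frac1\rho=\frac{\sinh^2v}{\cosh m_i\cosh m_i'}.$$

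It therefore solves (4.11), and by uniqueness it equals $\rho_i$.

*(iv) Determination of $v$.* For $1\le j<k$, define $\sigma_j\in(0,v)$ by $\xi_j=\sinh\sigma_j/\sinh(v-\sigma_j)$. Set $\sigma_0=0$ and $\sigma_k=v$. Whenever $m+m'=v$,

$$\sinh\sigma\cosh m'+\sinh(v-\sigma)\cosh m=\sinh v\,\cosh(\sigma-m).$$

This identity turns (4.10), together with $a_1=0$ and $b_k=1$, into (4.6) with the present $\sigma_i$. Since

$$\frac{\sinh\sigma}{\cosh(\sigma-m)}=\sinh m+\cosh m\,\tanh(\sigma-m),$$

subtracting the two formulas in (4.6) gives

$$b_i-a_i=h_i+\frac{\cosh m_i\cosh m_i'}{\sinh v}\Big(\tanh(\sigma_i-m_i')-\tanh(\sigma_{i-1}-m_i)\Big).$$

As $b_i-a_i=h_i$, we conclude that $\sigma_i-\sigma_{i-1}=m_i'-m_i=v_i$. Hence $\sum_iv_i=v$, and $v,v_i$ solve (1.2).

*(v) The value.* The denominators in (4.6) coincide, so $B_i=\rho_i\sinh\sigma_i/\sinh\sigma_{i-1}$ for $i>1$. By (4.8), $\nu_1=h_1W_1$. Therefore

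$$G=\rho_1h_1\prod_{i>1}B_i=\rho_1\,\frac{\sinh v_1}{\sinh v}\cdot\frac{\sinh v}{\sinh v_1}\prod_{i>1}\rho_i=\prod_{i=1}^k\rho_i.$$

Thus $T=2G\cosh v=1+\Psi(h_1,\dots,h_k)$. □

**11.** *Example.* For $k=2$ there is only one placement, with value $(1-h_1^2-h_2^2)/(\bar h_1\bar h_2)$. For $k=3$, (4.2) with $i=2$ gives

$$\bar h_1\bar h_3\,T=1+h_2-h_1^2-h_3^2-h_2\Big(\frac{h_1^2}{a_2}+\frac{h_3^2}{\bar b_2}\Big).$$

Subject to $a_2+\bar b_2=\bar h_2$, the minimum of the expression in parentheses is $(h_1+h_3)^2/\bar h_2$. In both cases Lemma 6 yields

$$1-\Psi(h_1,\dots,h_k)=\frac{(1-\sum_ih_i)^2}{\prod_i(1-h_i)},\qquad k\in\{2,3\}.\tag{4.12}$$

In particular, with $L=h_1+h_2$,

$$\Psi(h_1,h_2)=L+\frac{(1-L)h_1h_2}{1-L+h_1h_2}>L.\tag{4.13}$$

## 5. The polygon inequality

**12.** We can now prove the main result.

**Theorem 1.** *Let $n\ge2$, and let $s_1,\dots,s_n>0$ have sum less than 1.*

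*(a) If $P_0,\dots,P_n$ are probability measures on any measurable space and $s(P_{i-1},P_i)\le s_i$ for all $i$, then*

$$s(P_0,P_n)\le\Psi(s_1,\dots,s_n).\tag{5.1}$$

*(b) There are probability mass functions $P_0,\dots,P_n$ on $\{0,\dots,n\}$ with $s(P_{i-1},P_i)=s_i$ for all $i$ and with equality in (5.1).*

*Proof.*

(a) Suppose first that the $P_i$ are strictly positive mass functions on a finite alphabet. Straighten the chain by Lemma 4, and let $h_1,\dots,h_k$ be the areas of the resulting steps.

- If $k\ge2$, Lemmas 5 and 6 give $s(P_0,P_n)\le\Psi(h_1,\dots,h_k)$. By Lemma 1-(a), this is at most $\Psi(s_1,\dots,s_n)$.
- If $k\le1$, then $s(P_0,P_n)\le\max_is_i$. By (4.13) and Lemma 1-(a), this is at most $\Psi(s_1,\dots,s_n)$.

In general, take densities with respect to $\sum_iP_i$. Approximate each within $\epsilon$ in $L^1$ by a strictly positive simple density, using a common finite partition. By Item 2 and the case already proved, for all sufficiently small $\epsilon$,

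$$s(P_0,P_n)\le\Psi(s_1+2\epsilon,\dots,s_n+2\epsilon)+2\epsilon.$$

Letting $\epsilon\downarrow0$ gives (5.1).

(b) Take the placement (4.6) with $k=n$ and $h_i=s_i$. For $i=1,\dots,n$, put

$$x_i=\prod_{l=1}^{i-1}\frac{\bar a_{l+1}}{\bar b_l},\qquad y_i=\prod_{l=i}^{n-1}\frac{b_l}{a_{l+1}}.$$

Since $b_l<a_{l+1}$, the $x_i$ decrease from $x_1=1$ and the $y_i$ increase to $y_n=1$. All are positive. Define $P$ and $Q$ on $\{0,\dots,n\}$ by

$$P(\{i,\dots,n\})=x_i,\qquad Q(\{0,\dots,i-1\})=y_i,\qquad i=1,\dots,n.$$

Let $\Pi_i$ be $Q$ conditioned on $\{0,\dots,i-1\}$, and let $\Pi_i'$ be $P$ conditioned on $\{i,\dots,n\}$. Set

$$P_0=P,\qquad P_i=b_i\Pi_i+\bar b_i\Pi_i',\qquad i=1,\dots,n.$$

Then $P_n=Q$. Moreover,

$$P_{i-1}=a_i\Pi_i+\bar a_i\Pi_i'.\tag{5.2}$$

For $i=1$, (5.2) holds because $a_1=0$. For $i>1$, the identities $b_{i-1}/y_{i-1}=a_i/y_i$ and $\bar b_{i-1}/x_{i-1}=\bar a_i/x_i$ show that the two sides agree at every letter other than $i-1$. Both have total mass 1, so they agree there too. Since $\Pi_i\perp\Pi_i'$, (2.4) gives $s(P_{i-1},P_i)=s_i$.

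It remains to bound $s(P,Q)$ from below. Put $x_0=y_{n+1}=1$ and $y_0=x_{n+1}=0$. In (2.1), bound the term indexed by $(j,l)$ from below by $p(j)q(l)$ if $l<j$, and by $q(j)p(l)$ otherwise. This gives

$$1+s(P,Q)\ge\sum_{j=0}^n\big(p(j)y_j+q(j)x_j\big)=\sum_{j=0}^n\big(x_jy_{j+1}-x_{j+1}y_j\big).$$

The terms with $j=0$ and $j=n$ are $y_1=b_1W_1$ and $x_n=\bar a_nW_n$. For $0<j<n$, the term is

$$\frac{x_j}{\bar b_j}\cdot\frac{y_{j+1}}{a_{j+1}}\,(a_{j+1}-b_j)=(a_{j+1}-b_j)N_j.$$

By (4.5) and Lemma 6, the sum is $1+\Psi(s_1,\dots,s_n)$. Together with (a), this proves equality. □

**13.** The assumption on the sum cannot be dropped. If $\sum_is_i\ge1$, a chain on two letters can go from $[\,1\ \ 0\,]$ to $[\,0\ \ 1\,]$ with steps of area at most $s_i$. No bound below 1 is then possible.

*Example.* For $n=2$, the extremal chain is

$$P_0=\frac{[\,0\ \ \ 1-s_1-s_2\ \ \ s_2\,]}{1-s_1},\qquad P_1=[\,s_1\ \ \ 1-s_1-s_2\ \ \ s_2\,],\qquad P_2=\frac{[\,s_1\ \ \ 1-s_1-s_2\ \ \ 0\,]}{1-s_2}.$$

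At $s_1=s_2=\frac13$, this is Verdú's triple (1.1) in reverse order.

*Example.* Suppose that each of four consecutive steps has AUC at most $0.55$. A triangle inequality would bound the AUC of the end pair by $0.70$, and the route through total variation distance gives $0.82$. The exact maximum, from Theorem 1, is approximately $0.7252$.

## 6. Relaxed triangle inequalities

**14.** For $n\ge2$, let $K_n$ be the smallest constant such that

$$S(P_0\,\|\,P_n)\le K_n\sum_{i=1}^nS(P_{i-1}\,\|\,P_i)$$

for all chains on all measurable spaces.

**Theorem 2.** *For every $n\ge2$,*

$$K_n=\sup_{v>0}\ \frac{\sinh v}{n\sinh(v/n)}\left[2\cosh v\left(\frac{\cosh\frac{(n-1)v}{2n}}{\cosh\frac{(n+1)v}{2n}}\right)^{\!n}-1\right].\tag{6.1}$$

*In particular,*

$$K_2=\frac98,\qquad K_3=\frac{46+13\sqrt{13}}{81}.$$

*The sequence $K_n$ is nondecreasing, with limit*

$$K_\infty=\sup_{v>0}\ \frac{\sinh v}{v}\Big(2\cosh v\ \mathrm e^{-v\tanh(v/2)}-1\Big).\tag{6.2}$$

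Numerically, $K_3\approx1.1466$ and $K_\infty\approx1.1637$. The supremum in (6.2) occurs near $v=1.81$.

*Proof.* Let $L$ be the sum of the areas of the steps. If $L\ge1$, or if at most one step has positive area, then $s(P_0,P_n)\le L$. Otherwise, Theorem 1-(a) and Lemma 1-(b) bound $s(P_0,P_n)$ by

$$\Psi_n(L)=\Psi(L/n,\dots,L/n).$$

This bound is attained by Theorem 1-(b), and it exceeds $L$ by (4.13) and Lemma 1-(b). Hence $K_n=\sup_{0<L<1}\Psi_n(L)/L$. With equal steps, (1.2) gives $v_i=v/n$ and $L=n\sinh(v/n)/\sinh v$, which proves (6.1).

By (4.12),

$$\frac{\Psi_2(L)}L=\frac{4-3L}{(2-L)^2},\qquad\frac{\Psi_3(L)}L=\frac{27-18L-L^2}{(3-L)^3}.$$

Their derivatives have the signs of $2-3L$ and $27-42L-L^2$, respectively. Evaluating at $L=2/3$ and $L=6\sqrt{13}-21$ gives $K_2$ and $K_3$.

By Lemma 1-(b), $\Psi_n(L)$ is nondecreasing in $n$. Therefore so is $K_n$, and $\lim_nK_n=\sup_L\lim_n\Psi_n(L)/L$. For fixed $L$, the solution of $n\sinh(v/n)/\sinh v=L$ converges to the solution of $v/\sinh v=L$. The $n$th power in (6.1) converges to $\mathrm e^{-v\tanh(v/2)}$ locally uniformly in $v$. This proves (6.2). □

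**15.** The triangle inequality can also be restored by taking a power.

**Theorem 3.** *Let $\alpha>0$, and suppose that the measurable space has three disjoint nonempty measurable subsets. Then $S^\alpha$ is a metric on its probability measures if and only if*

$$\alpha\le\alpha^\star=\frac{\log2}{\log(9/4)}\approx0.8548.$$

*Proof.* The triple (1.1) shows that $(9/4)^\alpha\le2$ is necessary. For sufficiency, it is enough to prove the triangle inequality for $s^{\alpha^\star}$, since a power of a metric with exponent in $(0,1]$ is again a metric.

Let $s_1=s(P,R)$, $s_2=s(R,Q)$ and $L=s_1+s_2$. If $L\ge1$ or $s_1s_2=0$, then $s(P,Q)\le L$ and the claim follows. Otherwise assume, by symmetry, that $s_2\le s_1$, and put $g=\sqrt{s_1s_2}$. Theorem 1 and (4.13) give

$$s(P,Q)\le L+\frac{(1-L)g^2}{1-L+g^2}\le L+\frac{g^2}{L+2g}=s_1\left(\frac{1+x+x^2}{1+x}\right)^{2},\qquad x=\sqrt{s_2/s_1}.$$

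The second inequality is equivalent to $(1-L-g)^2\ge0$. With $\beta=2\alpha^\star=\log2/\log(3/2)\in(1,2)$, it remains to show that

$$\phi(x)=\frac1\beta\log(1+x^\beta)-\log\frac{1+x+x^2}{1+x}\ge0,\qquad0\le x\le1.\tag{6.3}$$

Inequality (6.3) is an instance of the comparison of extended means studied in [10]. We include a direct proof.

We have $\phi(0)=\phi(1)=0$, and $\phi'$ has the sign of

$$\chi(x)=x^{\beta-1}-2x+2x^\beta-x^2.$$

Descartes' rule of signs for real exponents [11] bounds the number of positive zeros by the number of sign changes in the coefficients, listed by increasing exponent. Here that number is three. Also, $\chi(1)=0$ and $\chi(1/x)=-x^{-\beta-1}\chi(x)$. Hence $\chi$ has at most one zero in $(0,1)$. Since $\chi$ is positive near 0, $\phi$ first increases and then decreases. This proves (6.3), and therefore $s(P,Q)^{\alpha^\star}\le s_1^{\alpha^\star}+s_2^{\alpha^\star}$. □

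## 7. Conclusions

Although the NP-divergence is not a metric, it obeys an exact polygon inequality. When the areas of the steps are positive and sum to less than 1, the largest possible area of the end pair is given by (1.2)–(1.3). That maximum does not depend on the order of the steps, and for a given sum it is greatest when the steps are equal. In the extremal chain, each step only transfers mass between two complementary blocks of letters.

These results show how far the counterexample in [4] can be pushed. Among triangles it cannot be improved: it attains the best constant $9/8$ and determines the largest exponent that yields a metric. Longer chains do exceed $9/8$, but never by more than the limit $K_\infty\approx1.1637$ allows.

The extremal chain with $n$ steps uses $n+1$ letters. The sharp inequality on smaller alphabets is not determined here.
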